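# The Exact Threshold for Uniform Convergence of Algorithms Built from Hybrid Newton-like Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hybrid inverse-free algorithms for an equation $G(x)=0$ replace the inverse of an approximate derivative $L(x)$ by a Neumann sum of degree $k$ around one frozen operator $\Delta$. We determine how far their convergence condition can be relaxed by recombining the corrections. Suppose that $\|I-\Delta^{-1}G'\|\le q<1$ and $\|I-\Delta^{-1}L\|\le\gamma<1$ on the whole space. If
$$\gamma+\gamma^2+\dots+\gamma^k<\frac{q}{2\ln\frac1{1-q}-q},$$
an explicit averaging algorithm converges linearly, uniformly over all such equations and all Banach spaces. Otherwise, for every deterministic algorithm whose steps lie in the span of the corrections, and for every number of steps, the worst-case error over smooth equations in $\ell_\infty$ is at least the initial error. For Newton corrections applied to $q$-contractions, the threshold is $q=1-e^{-1/2}$. We also find the best constant in the approximate fixed point theorem for roughly contractive maps on convex sets.

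**Keywords:** hybrid Newton-like algorithm; Krasnoselskij averaging; Banach space; lower bound; rough contraction

**MSC:** 65J15; 47H10; 47J26; 65Y20

## 1. Introduction

Let $X,Y$ be real Banach spaces, let $\Omega\subset X$ be open and convex, and let $G:\Omega\to Y$ be Fréchet differentiable. We seek a solution $x^*$ of
$$G(x)=0. \tag{1}$$

A Newton-like algorithm inverts an approximation $L(x)$ of $G'(x)$ at every step. Argyros, George, Regmi and Argyros [1] invert only one operator $\Delta$, and use the *correction*
$$s(x)=\bigl(I+\Gamma(x)+\dots+\Gamma(x)^k\bigr)\Delta^{-1}G(x),\qquad \Gamma(x)=I-\Delta^{-1}L(x). \tag{2}$$
They study the iteration
$$x_{n+1}=x_n-\lambda s(x_n), \tag{3}$$
called the hybrid algorithm for $\lambda=1$ and the Krasnoselskij-like algorithm for $\lambda\in(0,1]$. We take $1\le k\le\infty$. The choice $k=\infty$, $L=G'$ gives Newton's correction.

Fix $q,\gamma\in(0,1)$. Suppose:

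$(H_1)$ $\|I-\Delta^{-1}G'(x)\|\le q$ for each $x\in\Omega$.

$(H_2)$ $\|\Gamma(x)\|\le\gamma$ for each $x\in\Omega$.

Set $b=b_k(\gamma)=\gamma+\dots+\gamma^k$. The analysis of the hybrid algorithm in [1] assumes $\gamma<1/2$. With the constant majorant $q$, the estimate in [1, Theorem 3] gives the error factor $b+(1+b)q$, and hence convergence when
$$b<\frac{1-q}{1+q}. \tag{4}$$
Condition (4) is sharp for $\lambda=1$ (Example 1). This leaves open what damping, or any other way of combining the corrections, can add.

**Definition 1.** A *span algorithm* computes
$$x_{n+1}=x_0-\sum_{j=0}^n c_{nj}\,s(x_j).$$
The real coefficients $c_{nj}$ may be arbitrary deterministic functions of $k,q,\gamma,\Delta$ and of the values of $G$, $G'$ and $L$ at $x_0,\dots,x_n$.

This includes Krasnoselskij and Mann averaging [2,3], inertial steps and Anderson mixing. It also includes line searches, when trial points are counted as iterates. Define
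$$h(q)=\int_0^1\frac{d\theta}{1-q\theta}=\frac1q\ln\frac1{1-q}.$$
We prove that the exact replacement for (4) is
$$b<b^*(q):=\frac1{2h(q)-1}. \tag{5}$$
Under (5), an explicit span algorithm converges at a linear rate depending only on $q$ and $b$ (Theorem 1). If (5) fails, no span algorithm guarantees any error reduction in any fixed number of steps (Theorem 2). The counterexamples lie in $\ell_\infty$ and depend on the algorithm and the number of steps.

For Newton corrections with $\gamma=q$, condition (4) reads $q<1/3$. This constant already occurs in the work of Pollatschek and Avi-Itzhak on stochastic games [4], where Newton's algorithm can cycle for larger $q$ [5]. Condition (5) replaces it by $1-e^{-1/2}$.

Residual bounds for averaged iterations in normed spaces were developed by Cominetti and his coauthors [6–8], with inexact evaluations treated in [9]. Jang and Ryu [10] showed that derivatives cannot improve Picard's worst-case rate for contractions. Our question is when steps made along derivative-based corrections retain any worst-case guarantee.

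The geometric core of the problem concerns *rough contractions*, that is, maps with $\|Px-Py\|\le q\|x-y\|+\delta$. Phu and Truong [11] proved $\inf\|x-Px\|\le\delta/(1-q)$. On closed convex sets in finite dimension, there is a bound independent of $q$ [12]. We show that on convex sets in general normed spaces the best bound is $h(q)\delta$ (Theorem 3). We know of no earlier determination of this constant or of the threshold (5).

Several techniques are borrowed. Recursive estimates of distances between iterates appear in [6], and Lipschitz extension in $\ell_\infty$ is used for sharpness in [7]. Fixing an example after the algorithm has run is the resisting oracle argument of [13], which is applied to derivative information in [10].

Section 2 contains the algorithm and its semi-local analysis. Section 3 constructs an extremal operator, and Section 4 derives the lower bound from it. Section 5 treats evaluation errors and rough contractions. Numerical values and concluding remarks follow in Sections 6 and 7.

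## 2. Semi-Local Analysis

We write $U[x,R]$ for a closed ball, and put $a=1/(1-q)$ and $h=h(q)$. Set
$$r(x)=\Delta^{-1}G(x),\qquad T(x)=x-r(x),\qquad P(x)=x-s(x).$$
By $(H_1)$ and $(H_2)$, the map $T$ is $q$-Lipschitz and
$$\|P(x)-T(x)\|\le b\|r(x)\|. \tag{6}$$

The algorithm keeps $m$ Krasnoselskij averages, with parameters $\lambda_i=2^{-i}$ for $i=0,\dots,m-1$. Starting from $z_0^i=x_0$, it computes
$$z_{n+1}^i=(1-\lambda_i)z_n^i+\lambda_iP(x_n),\qquad x_{n+1}=\frac1m\sum_{i=0}^{m-1}z_{n+1}^i. \tag{7}$$
This is a span algorithm with one correction per step. For $m=1$ it is the hybrid algorithm.

Put $t_n=P(x_n)$ for $n\ge0$, and $t_n=x_n=z_n^i=x_0$ for $n<0$. Let $\tau_i$ be a geometric random variable on $\{1,2,\dots\}$ with parameter $\lambda_i$. Then, for all integers $n$,
$$z_n^i=\mathbb E\,t_{n-\tau_i},\qquad x_n=\sum_{\tau\ge1}p_\tau t_{n-\tau},\qquad\text{where } p_\tau=\frac1m\sum_{i=0}^{m-1}\mathbb P(\tau_i=\tau). \tag{8}$$
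Define
$$K_m=\Bigl(1+\frac{2a}m\Bigr)\Bigl(h+\frac{a^2}m\Bigr).$$
Notice that $K_m\to h$ as $m\to\infty$.

**Lemma 1.** *Given $q$, $m$ and $\varepsilon>0$, there is $\rho\in(0,1)$ such that $\sum_\tau p_\tau\rho^{-\tau}\le1+\varepsilon$ and the following holds. Let $(t_n)_{n<N}$ be a sequence in a normed space that is constant for $n<0$, and define $x_n$ for $n\le N$ by (8). Suppose that, for some $\delta>0$,*
$$\|t_n-t_{n'}\|\le q\|x_n-x_{n'}\|+\delta\rho^{n'}\qquad(n'<n<N). \tag{9}$$
*Then*
$$q\sum_{\tau\ge1}p_\tau\|x_N-x_{N-\tau}\|\le(K_m-1+\varepsilon)\,\delta\rho^N. \tag{10}$$

**Proof.** By scaling, take $\delta=1$. The number $\kappa=\max_i\mathbb E\rho^{-\tau_i}$ tends to $1$ as $\rho\uparrow1$. We may therefore assume $\kappa\le1+\varepsilon$ and $q\kappa<1$. Set
$$D(\tau)=1+q\sup_{n\le N}\rho^{\tau-n}\|x_n-x_{n-\tau}\|,\qquad \bar D=\sup_{\tau\ge1}D(\tau).$$
These numbers are finite, because the $x_n$ take finitely many values and $\rho^{\tau-n}\le\rho^{-N}$. By (9), $\|t_n-t_{n-\tau}\|\le D(\tau)\rho^{n-\tau}$ for $n<N$.

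We estimate the motion of each average in two ways. For $n\le N$, formula (8) gives
$$\|z_n^i-z_{n-\tau}^i\|\le\mathbb E\|t_{n-\tau_i}-t_{n-\tau_i-\tau}\|\le\kappa D(\tau)\rho^{n-\tau}. \tag{11}$$
For $l<N$, the increment $z_{l+1}^i-z_l^i=\lambda_i\mathbb E(t_l-t_{l-\tau_i})$ has norm at most $\lambda_i\kappa\bar D\rho^l$. Adding $\tau$ increments gives
$$\|z_n^i-z_{n-\tau}^i\|\le\tau\lambda_i\kappa\bar D\rho^{n-\tau}. \tag{12}$$

Averaging (11) over $i$ yields $D(\tau)\le1+q\kappa D(\tau)$. Hence $\bar D\le1/(1-q\kappa)$.

Next, let $j=\lceil\log_2\tau\rceil$ and $\theta(\tau)=\min\{j/m,1\}$. Use (11) for $i<j$ and (12) for $i\ge j$. Since $\sum_{i\ge j}\tau\lambda_i\le2$, we obtain
$$D(\tau)\le1+q\kappa\,\theta(\tau)D(\tau)+\frac{2\bar D}m.$$
The left side of (10) is at most $\rho^N\sum_\tau p_\tau\rho^{-\tau}(D(\tau)-1)$. It is therefore at most $\rho^NB(\rho)$, where
$$B(\rho)=\sum_{\tau\ge1}p_\tau\rho^{-\tau}\left(\frac{1+\frac{2}{m(1-q\kappa)}}{1-q\kappa\,\theta(\tau)}-1\right).$$
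Write $\omega(\theta)=1/(1-q\theta)$. The weights $p_\tau$ decay geometrically, so dominated convergence gives
$$\lim_{\rho\uparrow1}B(\rho)=\Bigl(1+\frac{2a}m\Bigr)\frac1m\sum_{i=0}^{m-1}\mathbb E\,\omega(\theta(\tau_i))-1.$$

The inequality $\lceil\log_2y\rceil\le y$, applied to $y=\lambda_i\tau$, shows that $\theta(\tau)\le(i+\lambda_i\tau)/m$. The function $\omega$ is increasing and $a^2$-Lipschitz on $[0,1]$, and $\mathbb E(\lambda_i\tau_i)=1$. Thus
$$\frac1m\sum_{i=0}^{m-1}\mathbb E\,\omega(\theta(\tau_i))\le\frac1m\sum_{i=0}^{m-1}\omega\Bigl(\frac im\Bigr)+\frac{a^2}m\le h+\frac{a^2}m.$$
So $B(\rho)\le K_m-1+\varepsilon$ for $\rho$ close enough to $1$. Since $B$ depends neither on the sequence nor on $N$, the lemma follows. $\square$

Set $\eta=\|\Delta^{-1}G(x_0)\|$. Suppose also:

$(H_3)$ $U[x_0,2a\eta]\subset\Omega$.

**Theorem 1.** *Suppose that $(H_1)$–$(H_3)$ and (5) hold. Choose $m$ with $b(2K_m-1)<1$. Then the iterates (7) stay in $U[x_0,2a\eta]$ and converge to the unique solution $x^*\in\Omega$ of (1). Moreover,*
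$$\|x_n-x^*\|\le2aK_m\,\rho^n\eta, \tag{13}$$
*where $\rho<1$ depends only on $q$, $b$ and $m$.*

**Proof.** The contraction $T$ maps $U=U[x_0,2a\eta]$ into itself. It therefore has a fixed point $x^*\in U$, which is unique in $\Omega$, and $\|x-x^*\|\le a\|r(x)\|$. We may assume $\eta>0$. Choose $\varepsilon\in(0,1/3]$ with $b(2K_m-1+3\varepsilon)\le1$, and take $\rho$ from Lemma 1.

We show by induction that
$$x_n,t_n\in U,\qquad\|t_n-T(x_n)\|\le\eta\rho^n. \tag{14}$$
This holds for $n<0$. Suppose that it holds for all $n<N$, where $N\ge0$. Then $x_N\in U$ by convexity, and (9) holds with $\delta=2\eta$. By (8) and Lemma 1,
$$
\begin{aligned}
\|r(x_N)\|&\le\sum_\tau p_\tau\bigl(\|t_{N-\tau}-T(x_{N-\tau})\|+q\|x_{N-\tau}-x_N\|\bigr)\\
&\le(1+\varepsilon)\eta\rho^N+2(K_m-1+\varepsilon)\eta\rho^N\\
&=(2K_m-1+3\varepsilon)\eta\rho^N.
\end{aligned}
$$
Now (6) gives $\|t_N-T(x_N)\|\le\eta\rho^N$. Consequently,
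$$\|t_N-x_0\|\le\eta+2qa\eta+\eta=2a\eta.$$
This completes the induction. The bound on $\|r(x_N)\|$ proves (13). $\square$

**Remark 1.** Suppose that $\Omega$ contains a solution $x^*$. Then $\eta\le(1+q)\|x_0-x^*\|$, so $(H_3)$ holds for all $x_0$ near $x^*$. Theorem 1 thus includes a local result. It is global when $\Omega=X$.

## 3. An Extremal Operator

We construct a rough contraction of an affine space that moves every point by more than $h$. It consists of a contraction and a perturbation in a new coordinate. The perturbation preserves a weighted sum, and this conserved quantity forces the displacement.

Let $\Xi=[0,a]^{\mathbb N}$, with the product topology. Let $V_n$ be the space of real functions $x(\xi,i)$, for $\xi\in\Xi$ and $i\ge1$, that are continuous in $\xi$ and vanish for $i>n$. Set $V=\bigcup_nV_n$, and let $e_n(\xi,i)$ equal $1$ for $i=n$ and $0$ otherwise.

Fix a countable dense set $\Xi_0\subset\Xi$. We regard $V$ as a subspace of $\ell_\infty$ by giving $x$ the coordinates
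$$x[\xi,J]=\sum_{i\in J}x(\xi,i),\qquad\xi\in\Xi_0,\quad J\subset\mathbb N\text{ finite}.$$

Define the weights $w_i(\xi)=\prod_{j<i}(1+q\xi_j)$. They satisfy the telescoping identity
$$w_{n+1}(\xi)=1+q\sum_{i\le n}w_i(\xi)\xi_i. \tag{15}$$
Consider the affine space
$$E=\Bigl\{x\in V:\ \sum_iw_i(\xi)x(\xi,i)=a\ \text{ for every }\xi\in\Xi\Bigr\},$$
which contains $ae_1$. For $x\in E$, let $n=n(x)$ be the least index with $x\in V_n$. Define
$$\bar x(\xi,i)=\min\{\max\{x(\xi,i),0\},\xi_i\},\qquad c_x(\xi)=\frac{1+q\sum_{i\le n}w_i(\xi)\bar x(\xi,i)}{w_{n+1}(\xi)},$$
and
$$S(x)=q(x-\bar x),\qquad Q(x)=S(x)+c_xe_{n+1}. \tag{16}$$
Finally, put
$$h_n(q)=\frac nq\bigl(a^{1/n}-1\bigr).$$
This sequence decreases strictly to $h(q)>1$.

**Lemma 2.** *The following assertions hold for $x\in E$ and $n=n(x)$.*

*(i) $Q(x)\in E\cap V_{n+1}$, and all coordinates of $c_xe_{n+1}$ lie in $[0,1]$.*

*(ii) $\|S(x)-S(y)\|\le q\|x-y\|$ for each $y\in E$.*

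*(iii) $\sup\bigl\{(x-S(x))[\xi,J]:\ \xi\in\Xi_0,\ J\subset\{1,\dots,n\}\bigr\}\ge h_n(q)$.*

**Proof.** (i) The function $c_x$ is continuous, and $0<c_x\le1$ by (15). By the definition of $c_x$,
$$\sum_iw_i(\xi)Q(x)(\xi,i)=qa+1=a.$$

(ii) For each $\xi_i$, the real function $t\mapsto t-\min\{\max\{t,0\},\xi_i\}$ is nondecreasing and $1$-Lipschitz. With $v=x-y$, we therefore have
$$(S(x)-S(y))[\xi,J]=q\sum_{i\in J}\vartheta_iv(\xi,i)\qquad\text{for some }\vartheta_i\in[0,1].$$
Let $J^+$ and $J^-$ be the parts of $J$ on which $v(\xi,\cdot)$ is positive and negative, respectively. The last sum lies between $v[\xi,J^-]$ and $v[\xi,J^+]$. Its modulus is thus at most $\|v\|$.

(iii) Apply Brouwer's fixed point theorem on the cube $\{\xi\in\Xi:\xi_i=0\text{ for }i>n\}$. It gives a point $\xi$ with
$$\xi_i=\min\{\max\{x(\xi,i),0\},a\}\qquad(i\le n).$$
We claim that
$$w_{n+1}(\xi)=\prod_{i\le n}(1+q\xi_i)\ge1+qa=a.$$
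This is clear if some $\xi_i$ equals $a$. Otherwise $x(\xi,i)\le\xi_i$ for every $i$, and the claim follows from (15) and $x\in E$. The inequality of arithmetic and geometric means now gives $\sum_{i\le n}\xi_i\ge h_n(q)$.

Let $J=\{i\le n:\xi_i>0\}$. For $i\in J$ we have $x(\xi,i)\ge\xi_i$, so
$$(x-S(x))(\xi,i)=(1-q)x(\xi,i)+q\xi_i\ge\xi_i.$$
The sum over $J$ is therefore at least $h_n(q)$. Approximating $\xi$ by points of $\Xi_0$ proves (iii). $\square$

## 4. Sharpness of the Convergence Condition

We now make $x-Q(x)$ the correction of a smooth equation at any finitely many given points. We use McShane's theorem [14]: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Applied to each coordinate, it also holds for maps into $\ell_\infty$.

**Lemma 3.** *Let $0<q'<q$, let $Z\subset\ell_\infty$ be finite, and let $T_0:Z\to\ell_\infty$ be $q'$-Lipschitz. For each $z\in Z$, let $D_z$ be a linear operator on $\ell_\infty$ that depends on finitely many coordinates and has norm at most $q$. Then there is a $C^\infty$ map $T:\ell_\infty\to\ell_\infty$ with $\|T'\|\le q$ everywhere and*
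$$T(z)=T_0(z),\qquad T'(z)=D_z\qquad(z\in Z).$$

**Proof.** Fix $q''\in(q',q)$. Choose a coordinate projection $\pi$ onto $\mathbb R^d$, with the maximum norm, such that for all $z,z'\in Z$
$$D_z=\tilde D_z\pi,\qquad\|\tilde D_z\|\le q,\qquad q'\|z-z'\|\le q''\|\pi z-\pi z'\|.$$
Choose $\varepsilon>0$ with $4q\varepsilon\le(q-q'')\|\pi z-\pi z'\|$ whenever $z\ne z'$. On the disjoint balls $U[\pi z,\varepsilon]$, put
$$f(y)=T_0(z)+\tilde D_z(y-\pi z).$$
This map is $q$-Lipschitz on each ball. For $y,y'$ in the balls about $\pi z\ne\pi z'$,
$$\|f(y)-f(y')\|\le q''\|\pi z-\pi z'\|+2q\varepsilon\le q\bigl(\|\pi z-\pi z'\|-2\varepsilon\bigr)\le q\|y-y'\|.$$

Extend $f$ to a $q$-Lipschitz map $\mathbb R^d\to\ell_\infty$. Convolve it with a smooth, even probability density supported in $U[0,\varepsilon/2]$. The result $\tilde f$ is smooth and $q$-Lipschitz. It equals $f$ near each $\pi z$, because this convolution preserves affine maps. Take $T=\tilde f\circ\pi$. $\square$

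A *smooth problem* will mean a starting point together with $C^\infty$ maps $G$ and $L$ that satisfy $(H_1)$ and $(H_2)$, where $X=Y=\Omega=\ell_\infty$ and $\Delta=I$. When $\gamma=q$, we require in addition that $L=G'$.

**Proposition 1.** *Suppose that $b\,(2h_{N+1}(q)-1)>1$. For every span algorithm there is a smooth problem with*
$$\|G(x_n)\|\ge\frac{1-q}{1+q}\|G(x_0)\|>0\qquad(n=0,\dots,N). \tag{17}$$

**Proof.** Choose $q'\in(0,q)$ with $b\,(2h_{N+1}(q')-1)>1$. Construct $E$, $S$ and $Q$ with $q'$ in place of $q$. Let $\mathbf 1\in\ell_\infty$ have all coordinates equal to one. For $z\in E\cap V_{N+1}$, put
$$r_z=z-S(z)-\tfrac12\mathbf 1,\qquad u_z=\tfrac12\mathbf 1-c_ze_{n(z)+1}.$$
Then $r_z+u_z=z-Q(z)$, and $\|u_z\|\le1/2$ by Lemma 2(i).

By Lemma 2(iii), there is a coordinate functional $f_z(v)=v[\xi,J]$, with $J\subset\{1,\dots,n(z)\}$, such that
$$f_z(r_z)>\max\Bigl\{\frac12,\frac1{2b}\Bigr\},\qquad f_z(u_z)=\frac12. \tag{18}$$
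Choose $\gamma_z\in(0,\gamma)$ with $2b_k(\gamma_z)f_z(r_z)=1$. Define the rank-one operator
$$\Gamma_zv=2\gamma_zf_z(v)\,u_z.$$
It has norm $\gamma_z$, and $\Gamma_z^{\,j}r_z=2\gamma_z^{\,j}f_z(r_z)u_z$ for $j\ge1$. Hence
$$(I+\Gamma_z+\dots+\Gamma_z^k)r_z=r_z+u_z=z-Q(z). \tag{19}$$
Put $D_z=\Gamma_z$ if $\gamma=q$, and $D_z=0$ otherwise.

Run the algorithm from $x_0=e_1/(1-q')$. At each iterate $z$, supply the values
$$G(z)=r_z,\qquad G'(z)=I-D_z,\qquad L(z)=I-\Gamma_z. \tag{20}$$
By (19), every correction is a difference of two points of $E$. Lemma 2(i) and induction give $x_n\in E\cap V_{n+1}$. The values (20) are therefore defined on all of $Z=\{x_0,\dots,x_N\}$.

The map $T_0=S+\frac12\mathbf 1$ is $q'$-Lipschitz on $Z$ by Lemma 2(ii). Take $T$ from Lemma 3, and set $G=I-T$. If $\gamma=q$, set $L=G'$. Otherwise set
$$L(x)=I-\sum_{z\in Z}\varphi_z(x)\Gamma_z.$$
Here the $\varphi_z$ are smooth $[0,1]$-valued functions of finitely many coordinates, with disjoint supports and $\varphi_z(z)=1$. This defines a smooth problem that satisfies (20) on $Z$. On this problem, the algorithm produces the same iterates $x_0,\dots,x_N$.

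By (18), $\|G(x_n)\|\ge1/2$. On the other hand, $x_0-S(x_0)=(1+q'\xi_1)e_1$ has all its coordinates in $[0,1/(1-q')]$. Thus
$$\|G(x_0)\|\le\frac1{1-q'}-\frac12\le\frac{1+q}{2(1-q)},$$
and (17) follows. $\square$

**Theorem 2.** *Suppose that $b\ge b^*(q)$. For every span algorithm, every $N\ge1$ and every $c\in(0,1)$, there is a smooth problem with*
$$\|x_N-x^*\|>c\,\|x_0-x^*\|.$$

**Proof.** Suppose that the assertion fails for some algorithm, $N$ and $c$. Restart this algorithm every $N$ steps. The result is again a span algorithm, and on every smooth problem it satisfies
$$\|x_{jN}-x^*\|\le c^j\|x_0-x^*\|\qquad(j\ge1).$$
Since $h_{jN+1}(q)>h(q)$, Proposition 1 applies with $jN$ in place of $N$. We also have
$$(1-q)\|x-x^*\|\le\|G(x)\|\le(1+q)\|x-x^*\|.$$
Together these give $c^j\ge\bigl(\frac{1-q}{1+q}\bigr)^2$ for every $j$, which is impossible. $\square$

**Remark 2.**

(1) The cost necessarily diverges as $b$ approaches $b^*(q)$ from below. Indeed, $h_n(q)>h+qh^2/(2n)$, so Proposition 1 applies whenever
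$$N+1\le\frac{b\,q\,h^2}{1-b/b^*(q)}.$$

(2) Theorem 2 concerns guarantees that are uniform under $(H_1)$ and $(H_2)$. It does not conflict with convergence theorems whose constants involve a modulus of continuity of $G'$.

(3) The span condition is essential. The frozen iteration $x_{n+1}=x_n-\Delta^{-1}G(x_n)$ converges for every $q<1$. Thus adding Neumann terms can remove a guarantee that no recombination of the resulting corrections restores.

## 5. Error Analysis

The proof of Theorem 1 uses only the contraction property of $T$ and inequality (6). It therefore applies to arbitrary errors in the residual.

**Corollary 1.** *Let $0<b<1$. Suppose that the residual $r(x)=x-T(x)$ of a $q$-contraction on a Banach space is available as a vector $s(x)$ with $\|s(x)-r(x)\|\le b\|r(x)\|$. A deterministic algorithm with steps in the span of these vectors can converge uniformly over all such problems if and only if $b<b^*(q)$.*

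**Proof.** Sufficiency follows from the proof of Theorem 1. For necessity, apply Theorem 2 with $k=1$ and $\gamma=b$. $\square$

As $q\uparrow1$, this tolerance is asymptotic to $1/\bigl(2\ln\frac1{1-q}\bigr)$, whereas the tolerance in (4) is asymptotic to $(1-q)/2$. The next result is the counterpart for absolute errors.

**Theorem 3.** *Let $C$ be a nonempty convex subset of a normed space, and let $\delta>0$. Suppose that $P:C\to C$ satisfies $\|P(x)-P(y)\|\le q\|x-y\|+\delta$ for all $x,y\in C$. Then*
$$\inf_{x\in C}\|x-P(x)\|\le\frac\delta q\ln\frac1{1-q}. \tag{21}$$
*For every $q\in(0,1)$ and $\delta>0$, equality holds for some $C$ and $P$.*

**Proof.** Fix $m$ and $\varepsilon$, and take $\rho$ from Lemma 1. Run (7) from any $x_0\in C$. Choose $N$ so large that
$$\delta':=\delta\rho^{-N}\ge\delta+\|x_0-P(x_0)\|.$$
Then (9) holds with $\delta'$ in place of $\delta$ for all $n'<n\le N$. Lemma 1 gives
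$$\|P(x_N)-x_N\|\le\sum_\tau p_\tau\bigl(q\|x_N-x_{N-\tau}\|+\delta'\rho^{N-\tau}\bigr)\le(K_m+2\varepsilon)\delta.$$
Letting $\varepsilon\to0$ and $m\to\infty$ proves (21).

For equality, it suffices by scaling to treat $\delta=1$. Take $C=E$ and $P=Q$. Lemma 2(i) and (ii) give $\|Q(x)-Q(y)\|\le q\|x-y\|+1$. The vectors $Q(x)$ and $S(x)$ agree in the coordinates used in Lemma 2(iii). Hence $\|x-Q(x)\|>h(q)$ for every $x\in E$. $\square$

## 6. Numerical Examples

**Example 1.** Let $X=Y=\mathbb R$, $\Delta=1$, $G(x)=(1+q)x$ and $L=1-\gamma$. The hybrid algorithm becomes
$$x_{n+1}=-\bigl(b+(1+b)q\bigr)x_n.$$
From $x_0\ne0$, it converges exactly when (4) holds. The larger range (5) therefore cannot be reached by a better analysis of the undamped algorithm.

**Example 2.** Let $L=G'$, as in the experiments of [1], and take $\gamma=q$. The function $b_k(q)(2h(q)-1)$ increases from $0$ to $\infty$ on $(0,1)$. So (5) holds exactly for $q<q_k$, where $q_k$ is the unique root in $(0,1)$ of
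$$2\ln\frac1{1-q}=\frac{1-q^{k+1}}{1-q^k}.$$
For $k=\infty$ the right side equals $1$, and $q_\infty=1-e^{-1/2}$. Table 1 compares the two conditions.

**Table 1.** Upper endpoints of the admissible ranges of $q$, rounded to three decimals.

| $k$ | Condition (4), from [1] | Exact threshold $q_k$ |
|---|---|---|
| 1 | 0.414 | 0.536 |
| 2 | 0.353 | 0.432 |
| 3 | 0.339 | 0.406 |
| 4 | 0.335 | 0.398 |
| 5 | 0.334 | 0.395 |
| $\infty$ (Newton) | 0.333 | 0.393 |

For $k=1$, algorithm (7) converges uniformly throughout the range $\gamma<1/2$ considered in [1]. For every $k\ge2$, part of that range admits no uniformly convergent span algorithm.

## 7. Concluding Remarks

Under $(H_1)$ and $(H_2)$, the convergence condition of the hybrid algorithm can be relaxed from (4) to (5) by recombining its corrections, and no further. A mean of Krasnoselskij averages with dyadic parameters covers the whole range (5), with one correction per step and one frozen inverse.

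Algorithm (7) was designed for its range of convergence, and the rate proved for it is slow near the threshold. Remark 2 gives a lower bound on the cost there. We have not determined the optimal rate inside the range (5).
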